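\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{L_{\textup{Err}}}
\newcommand{\LK}{L_{\textup{KCL}}}
\newcommand{\hLK}{\widehat{L}_{\textup{KCL}}}
\newcommand{\LN}{L_{\textup{NCE}}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\wh}{\widehat}

\title{Sharp Surrogate Bounds for Kernel Contrastive Learning\\ via Spherical Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
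Waida et al.\ (2023) bound the downstream classification error of Kernel Contrastive Learning (KCL) under a similarity assumption on the clusters. Their bound contains three uncontrolled functionals of the learned encoder, and it presupposes that the learned class means are distinct. We remove all of these. When the similarity threshold $\delta$ is positive, we prove that the error of every encoder is at most a floor $m^*$ plus a constant times its loss above a fixed baseline. This holds for every kernel, dimension and class prior. The floor is exact. It vanishes for the quadratic kernel in dimension $d\ge K$, where $K$ is the number of classes, and for narrow Gaussian kernels in logarithmic dimension. For the quadratic kernel with balanced classes, our constant is optimal within a factor of $32$. We also prove a finite-sample bound whose complexity term has order $1/n$ in place of $1/\sqrt n$, with a matching lower bound. Finally, we show that $\delta=0$ is the threshold for such guarantees, and we extend the population bound to InfoNCE without conditional independence.
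\end{abstract}

\section{Introduction}

Contrastive learning trains an encoder by pulling together two augmented views of one datum and pushing apart views of independent data \citep{chen2020}. The encoder is then judged by the error of a linear classifier built on it. This paper is about the link between the two stages: \textit{when does a small contrastive loss force a small classification error, and how small?}

\citet{waida2023} study this link for the kernel contrastive loss $\LK$. They assume that any two points of a cluster $\mathbb M_i$ have statistical similarity at least $\delta$. Their final result (Theorem~4 there) states that, with high probability, an empirical minimizer $\wh f$ over a class $\F$ satisfies
\begin{align}
\label{eq:old}
\Err(\wh f)\le \frac{8(K-1)}{\Delta_{\min}(\wh f)\min_i P_\X(\mathbb M_i)}
\Big(\LK(f)+\big(1-\tfrac\delta2\big)\mathfrak a(\wh f)-\lambda\mathfrak c(\wh f)+R(\lambda)+2\,\textup{Gen}\Big)
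\end{align}
for $f\in\F$. Here $\mathfrak a$ is the spread within clusters, $\mathfrak c$ is the correlation between cluster means, and $\Delta_{\min}$ is the least squared distance between those means, assumed positive. The term $R(\lambda)$ is a constant, and $\textup{Gen}$ is a generalization term of order $n^{-1/2}$ at best.

The quantities $\mathfrak a(\wh f)$, $\mathfrak c(\wh f)$ and $\Delta_{\min}(\wh f)$ describe the geometry that training is supposed to produce. Hence \eqref{eq:old} leaves open whether even an exact minimizer of the population loss classifies well. We settle this question, and replace \eqref{eq:old} by a bound with no $\wh f$ on its right-hand side.

\subsection{Contributions}

\begin{enumerate}
\item Under the assumptions of \citet{waida2023} with $\delta>0$, every encoder satisfies
\[
\Err(f)\le m^*+C\,\big(\LK(f)-L^\circ\big)
\]
(Theorem~\ref{thm:main}). The numbers $m^*$, $C$ and $L^\circ$ depend only on the kernel, the dimension, the class prior, $\lambda$ and $\delta$. The floor $m^*$ cannot be lowered. For quadratic and Gaussian kernels we give conditions under which $m^*=0$ and $C$ is explicit (Proposition~\ref{prop:explicit}).
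\item We prove an empirical version, uniform over $\F$ (Theorem~\ref{thm:fast}). For a class with $W$ parameters, its complexity term is $O(W\log n/n)$.
\item For $\delta\le0$ we prove a square-root bound (Theorem~\ref{thm:sqrt}). We show that the square root is necessary at $\delta=0$, and that exact minimizers can misclassify as soon as $\delta<0$. We also give lower bounds for the constant and for the sample rate (Theorem~\ref{thm:lower}).
\item We prove the analogous population bound for InfoNCE with any finite number of negatives (Theorem~\ref{thm:nce}).
\end{enumerate}

\subsection{Related Work}

Surrogate bounds for contrastive learning go back to \citet{arora2019}, who assume that the two views are independent given a latent class. In that model with disjoint classes, \citet{awasthi2022} show that exact minimizers are constant on classes, and form a regular simplex when the classes are balanced. \citet{nguyen2026} study optimal representations for imbalanced classes.

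Without conditional independence, \citet{haochen2021} and \citet{haochen2023} obtain guarantees for the spectral contrastive loss, which is a matrix factorization objective. For general losses, \citet{huang2023} and \citet{luthra2026} bound the error through the geometry of the learned classes, and \citet{wang2026} through an internal discrepancy of the learned encoder. \citet{li2026} prove calibration inequalities for functions that score pairs. \citet{waida2025} obtain fast rates for a pairwise hinge loss, using an estimator localized in a way that depends on the true distribution.

Several of our tools come from earlier work. The way the similarity assumption enters Lemma~\ref{lem:round} is that of \citet[Theorem~1]{waida2023}. Replacing a class by one random representative is an idea of \citet{awasthi2022}. The link between contrastive losses and energy on the sphere appears in \citet{wang2020} and \citet{koromilas2024}. Relocating points to prove separation, and bounding an energy by a tangent line, are standard in energy minimization \citep{bhs2019,cohn2007}.

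\section{Preliminaries}

\subsection{Problem Setup}

A raw datum $\overline x$ is drawn from some probability space. Two views in $\X$ are then drawn independently from a density $a(\cdot|\overline x)$. The pair has law $P_+$ with symmetric density $w(x,x')=\E[a(x|\overline x)a(x'|\overline x)]$, and its marginal $P_\X$ has density $w(x)>0$. We write $\E_{x,x^+}$ and $\E_{x,x^-}$ for expectations under $P_+$ and $P_\X\otimes P_\X$. An \emph{encoder} is any measurable map $f:\X\to\Sp$, where $d\ge2$. The standard basis of $\mathbb R^d$ is $\mathbf e_1,\dots,\mathbf e_d$.

\subsection{Reproducing Kernels}

\begin{assumption}
\label{as:kernel}
The kernel $k$ on $\Sp$ is positive definite and nonconstant, and $k(v,v')=\psi(v^\top v')$ for a $\rho$-Lipschitz function $\psi$.
\end{assumption}

Let $\mathcal H_k$ be the reproducing kernel Hilbert space and $h(v)=k(\cdot,v)$. Put
\[
D(v,v')=\psi(1)-k(v,v')=\tfrac12\|h(v)-h(v')\|^2,\qquad b=\max D .
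\]
Then $\sqrt D$ satisfies the triangle inequality, and $\|h(v)-h(v')\|^2\le\rho\|v-v'\|_2^2$. The linear, quadratic and Gaussian kernels are $\psi(t)=t$, $\psi(t)=t^2$ and $\psi(t)=e^{2(t-1)/\sigma^2}$.

\section{Kernel Contrastive Learning}

Fix $\lambda>0$. Given independent pairs $(X_l,X_l')\sim P_+$, $l\in[n]$, the population and empirical losses are
\begin{align*}
\LK(f)&=-\E_{x,x^+}k(f(x),f(x^+))+\lambda\,\E_{x,x^-}k(f(x),f(x^-)),\\
\hLK(f)&=-\frac1n\sum_{l}k(f(X_l),f(X_l'))+\frac{\lambda}{n(n-1)}\sum_{l\ne l'}k(f(X_l),f(X_{l'}')).
\end{align*}

\begin{assumption}[{\citealp[Assumption~2]{waida2023}}]
\label{as:cluster}
Measurable sets $\mathbb M_1,\dots,\mathbb M_K$ cover $\X$, and a measurable labeling $y:\X\to[K]$ satisfies $x\in\mathbb M_{y(x)}$. For some $\delta\in\mathbb R$,
\[
\frac{w(x,x')}{w(x)w(x')}-\lambda\ge\delta\qquad\text{for all } i\in[K] \text{ and } x,x'\in\mathbb M_i .
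\]
\end{assumption}

The clusters may overlap. Write
\[
\mathbb C_i=\{y=i\},\qquad p_i=P_\X(\mathbb C_i),\qquad \kappa=\lambda+\delta,\qquad \alpha=P_+\big(y(x)\ne y(x^+)\big).
\]
We discard classes of mass zero, so that $\pmin=\min_ip_i>0$, and we take $K\ge2$. Since $\kappa p_i^2\le P_+(\mathbb C_i\times\mathbb C_i)\le p_i$, we always have $\kappa p_i\le1$.

The downstream error is that of the best linear classifier in $\mathcal H_k$:
\[
\Err(f)=\inf_{W_i\in\mathcal H_k,\ \beta_i\in\mathbb R}P_\X\Big(\arg\max_{i}\{\langle W_i,h(f(x))\rangle+\beta_i\}\ne y(x)\Big).
\]
Ties go to the smallest index.

\section{A Formulation Based on Spherical Codes}
\label{sec:codes}

\subsection{Key Ingredient: Spread and Collision Mass}

A \emph{code} is a tuple $z=(z_1,\dots,z_K)\in(\Sp)^K$. It defines the encoder $f_z(x)=z_{y(x)}$. For a probability vector $q$ on $[K]$, define the spread, its maximum and the gap by
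\[
S_q(z)=\sum_{i\ne j}q_iq_jD(z_i,z_j),\qquad S_q^*=\max_zS_q(z),\qquad G_q(z)=S_q^*-S_q(z).
\]
Sums over $i\ne j$ run over ordered pairs. For $r\ge0$, call $I\subset[K]$ \emph{$r$-separated} if $D(z_i,z_j)>r$ for all distinct $i,j\in I$. The \emph{collision mass} is
\[
m_r(z)=\min\Big\{\sum_{i\notin I}p_i\;:\;I\text{ is $r$-separated}\Big\}.
\]
The baseline and the floor in our bounds are
\[
L^\circ=(\lambda-1)\psi(1)-\lambda S_p^*,\qquad m^*=\max\{m_0(z):G_p(z)=0\}.
\]
Thus $m^*=0$ exactly when no code of maximal spread gives two classes the same feature.

\subsection{Formulation and Examples}

\begin{definition}
A triple $(r,\Gamma,\zeta)$ of positive numbers is \emph{admissible} if
\begin{align}
\label{eq:adm}
G_q(z)\ge\Gamma\,\big(m_r(z)-m^*\big)
\end{align}
for every code $z$ and every probability vector $q$ with $\max_i|q_i/p_i-1|\le\zeta$.
\end{definition}

This notion involves only $\psi$, $d$ and $p$, and it imposes no further assumption.

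\begin{proposition}
\label{prop:exist}
An admissible triple always exists.
\end{proposition}

Let $\overline k$ be the mean of $k(v,\cdot)$ under the uniform law on $\Sp$. It does not depend on $v$.

\begin{proposition}
\label{prop:explicit}
We have $m^*=0$ in each of the following cases.
\begin{enumerate}
\item[(a)] The kernel is quadratic and $d\ge K$.
\item[(b)] $\overline k-\min k\le b\,\pmin/4$. For the Gaussian kernel this holds if $\min\{\sigma^{-2},d/8\}\ge\log(8/\pmin)$. It also holds in any dimension $d\ge2$ once $\sigma$ is small enough.
\item[(c)] The prior $p$ is uniform, $d\ge K-1$, and $\psi\in C^2[-1,1]$ has $\psi'\ge0$ and $\psi''\ge c>0$. This covers Gaussian kernels of every bandwidth.
\end{enumerate}
In cases (a) and (b), the triple $(b/2,\ b\,\pmin/8,\ 1/4)$ is admissible. In case (c), the triple $\big(\psi(1)-\psi(1/2),\ c/(16K),\ \sqrt{c/(32\rho K)}\big)$ is admissible.
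\end{proposition}

Both propositions are proved in Appendix~\ref{app:codes}. The floor can also be large.

\begin{example}
\label{ex:linear}
Take the linear kernel, uniform $p$ and even $K$. Then $S_p(z)=1-\|K^{-1}\sum_iz_i\|_2^2$. A code with half of its points at $v$ and half at $-v$ is optimal, so $m^*\ge1-2/K$.
\end{example}

\section{Theoretical Results}

Assumptions~\ref{as:kernel} and~\ref{as:cluster} are in force in Sections~\ref{sec:round}--\ref{sec:lower}, and $(r,\Gamma,\zeta)$ is any admissible triple.

\subsection{KCL as a Search for a Code}
\label{sec:round}

Given an encoder $f$, draw $x_i\sim P_\X(\cdot|\mathbb C_i)$ independently for $i\in[K]$, and form the random code $Z=(f(x_1),\dots,f(x_K))$. Put
\[
\mu_i=\E\,h(Z_i),\qquad V_i=\E\|h(Z_i)-\mu_i\|^2,\qquad Q=\sum_ip_i^2V_i,\qquad A=\E_{x,x^+}D(f(x),f(x^+)).
\]

\begin{lemma}
\label{lem:round}
Every encoder satisfies $A\ge\kappa Q$ and
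\begin{align}
\label{eq:round}
\LK(f)-L^\circ=(A-\kappa Q)+\delta Q+\lambda\,\E G_p(Z).
\end{align}
Moreover, the infimum $L^*$ of $\LK$ over all encoders satisfies $L^*\le L^\circ+b\alpha$.
\end{lemma}

The same code also supplies a classifier.

\begin{lemma}
\label{lem:proto}
For every encoder $f$, every code $z$ and every $r>0$,
\[
\Err(f)\le m_r(z)+\frac4r\,\E_xD(f(x),z_{y(x)}).
\]
\end{lemma}

The proofs are in Appendix~\ref{app:main}. For $\delta\ge0$, Lemma~\ref{lem:round} gives $L^\circ\le L^*\le L^\circ+b\alpha$. So the baseline is the optimal loss, up to the probability that the two views have different labels.

\subsection{A Sharp Surrogate Bound}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $\delta>0$ and
\[
C=\max\Big\{\frac1{\lambda\Gamma},\ \frac4{r\,\delta\,\pmin}\Big\}.
\]
Then every encoder $f$ satisfies
\begin{align}
\label{eq:main}
\Err(f)\le m^*+C\big(\LK(f)-L^\circ\big)\le m^*+C\big(\LK(f)-L^*+b\alpha\big).
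\end{align}
Conversely, for the same $\psi,d,p,\lambda,\delta$, there is a distribution that satisfies Assumption~\ref{as:cluster} with $\alpha=0$, and an encoder with $\LK(f)=L^\circ$ and $\Err(f)=m^*$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. In cases (a) and (b) of Proposition~\ref{prop:explicit}, the bound reads
\begin{align}
\label{eq:explicit}
\Err(f)\le\frac{8\,\big(\LK(f)-L^\circ\big)}{b\,\pmin\min\{\lambda,\delta\}} .
\end{align}
For balanced classes $\kappa$ can be as large as $K$. When $\lambda$ and $\delta$ are both of that order, the constant in \eqref{eq:explicit} does not grow with $K$.

\begin{remark}
The classifier behind \eqref{eq:main} picks the nearest of at most $K$ prototypes. If $\psi$ is strictly increasing, it is a linear classifier on $f(x)$ itself. So for the Gaussian kernel the bound does not rely on the richness of $\mathcal H_k$.
\end{remark}

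\begin{remark}
Our upper bounds for KCL use Assumption~\ref{as:cluster} only through $\kappa p_i\le1$ and through $A\ge\kappa Q$ for the encoders considered. The pointwise similarity condition can therefore be weakened to this Poincar\'e inequality, which is of the type assumed by \citet{haochen2023}.
\end{remark}

\subsubsection{Comparison to Related Work}

For even $n$, Theorem~3 of \citet{waida2023} gives $\LK(\wh f)\le\LK(f)+2\,\textup{Gen}$ with probability at least $1-2\varepsilon$. On that event, \eqref{eq:main} turns \eqref{eq:old} into
\[
\Err(\wh f)\le m^*+C\big(\LK(f)-L^\circ+2\,\textup{Gen}\big).
\]
The terms $\Delta_{\min}(\wh f)$, $\mathfrak a(\wh f)$ and $\mathfrak c(\wh f)$ are gone, and so is the hypothesis $\Delta_{\min}(\wh f)>0$. The added hypothesis is $\delta>0$, and Theorem~\ref{thm:lower} shows that it cannot be dropped.

The bounds of \citet{haochen2021} are also free of the learned geometry. They are specific to the spectral loss, and they need a dimension larger than the number of classes. Theorem~\ref{thm:main} covers every kernel in Assumption~\ref{as:kernel}, and \eqref{eq:explicit} holds for Gaussian kernels with $d$ and $\sigma^{-2}$ of order $\log(1/\pmin)$.

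\subsection{A Fast Generalization Bound}
\label{sec:fast}

Let $\wh p$ be the vector of label frequencies among the $2n$ views. It is used only in the analysis. Define the empirical baseline
\[
\wh L^\circ=(\lambda-1)\psi(1)-\lambda_nS^*_{\wh p},\qquad \lambda_n=\frac{n}{n-1}\lambda .
\]
Let $N(u)$ be the least size of a $u$-net of $\F$, contained in $\F$, for the distance $\sup_x\|f(x)-g(x)\|_2$.

\begin{theorem}
\label{thm:fast}
Let $\delta>0$, $u\ge0$ and $\varepsilon\in(0,1)$. Put
\[
H=\log\frac{6N(u)+2K}{\varepsilon},\qquad \xi=\frac{bH}{n}+(1+\lambda)\rho u^2,
\]
and suppose that $n\,\pmin\ge9H\max\{8\kappa/\delta,\,1/\zeta\}^2$. Then, with probability at least $1-\varepsilon$, all $f\in\F$ satisfy
\[
\Err(f)\le m^*+3C\Big(\hLK(f)-\wh L^\circ+323\,\frac\kappa\delta\,\xi\Big).
\]
\end{theorem}

\begin{corollary}
\label{cor:erm}
Assume the hypotheses of Theorem~\ref{thm:fast} with $\varepsilon=1/n$, and let $\wh f$ be a measurable minimizer of $\hLK$ over $\F$. Then
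\[
\E\,\Err(\wh f)\le m^*+\frac1n+3C\Big(\textup{App}+323\,\frac\kappa\delta\,\xi+\frac{3\lambda b}{n}\Big)
\]
with either of the following choices of $\textup{App}$.
\begin{enumerate}
\item[(i)] $\textup{App}=\inf_{f\in\F}\LK(f)-L^\circ+\lambda\omega_n$. Here $\omega_n=0$ in cases (a) and (c) of Proposition~\ref{prop:explicit}, and $\omega_n=b\sqrt{K/n}$ otherwise.
\item[(ii)] $\textup{App}=2b\alpha+2\rho(1+\lambda)\,\E_x\gamma(x)$. Here $\gamma$ is any measurable function such that, for each code $z$, some $f\in\F$ satisfies $\|f(x)-f_z(x)\|_2\le\gamma(x)$ for all $x$.
\end{enumerate}
\end{corollary}

The proofs are in Appendix~\ref{app:fast}. If $\log N(u)=O(W\log(1/u))$, the choice $u=n^{-1/2}$ gives $\xi=O(W\log n/n)$. If only the entropy integral of $\F$ is finite, then $\log N(u)=o(u^{-2})$, and a suitable $u$ gives $\xi=o(n^{-1/2})$.

\subsubsection{Comparison to Related Work}

A finite entropy integral is the condition under which \citet{waida2023} obtain a complexity term of order $n^{-1/2}$. The bound of \citet{wang2026} has the same order. Both arguments control the deviation of the whole loss. We instead draw the random code from the sample and compare it with the best code for $\wh p$. The fluctuation of the label frequencies then cancels against $\wh L^\circ$, and only nonnegative quadratic forms have to concentrate. This needs no Bernstein condition on the loss and no uniqueness of the optimal code. In contrast to \citet{waida2025}, the estimator is the global empirical minimizer.

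\subsection{Nonpositive Thresholds and Lower Bounds}
\label{sec:lower}

Let $N_r$ be the least number of cells in a Borel partition of $\Sp$ such that $D\le r$ within each cell.

\begin{theorem}
\label{thm:sqrt}
Let $\delta\le0$ and $m^*=0$. Then every encoder satisfies
\[
\Err(f)^2\le\frac{N_r}{\lambda\Gamma\pmin}\Big(\LK(f)-L^\circ+|\delta|\,b\,\|p\|_2^2\Big).
\]
\end{theorem}

\begin{theorem}
\label{thm:lower}
Take the quadratic kernel, uniform $p$, $d\ge K+1$ and $0\le\kappa\le K$, so that $m^*=0$. All distributions below satisfy Assumption~\ref{as:cluster}, and those in (a)--(d) have $\alpha=0$.
\begin{enumerate}
\item[(a)] Let $\delta>0$. If $\Err\le C'(\LK-L^\circ)$ for all distributions and encoders, then $C'\ge K/(4\min\{\lambda,\delta\})$.
\item[(b)] Let $\delta=0$. There are distributions and encoders for which $\LK-L^\circ$ is positive and arbitrarily small, while $\Err^2\ge(\LK-L^\circ)/(2\lambda)$.
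\item[(c)] Let $\delta<0$, $K=2$ and $d=3$. There is a distribution for which every minimizer of $\LK$ has $\Err\ge|\delta|/(16\lambda)$.
\item[(d)] Let $\delta>0$ and $1\le N\le2n$. There are a class $\F$ of $2^N$ encoders and a family of distributions, each with $\min_\F\LK=L^\circ$, with the following property. Every rule that selects $\wh f\in\F$ from $n$ pairs has $\E\,\Err(\wh f)\ge N/(16n)$ for some member of the family.
\item[(e)] Let $K=2$ and $\lambda=\delta=1/2$. For each $\alpha\in(0,1/2)$ there is a distribution for which every minimizer of $\LK$ has $\Err\ge\alpha/2$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}. Part (a) shows that \eqref{eq:explicit} is optimal within a factor of $32$, jointly in $K$, $\lambda$ and $\delta$. In the setting of (d) with $\lambda=\delta=K/2$, Corollary~\ref{cor:erm}(i) gives
\[
\E\,\Err(\wh f)=O\big((N+K+\log n)/n\big)
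\]
with an absolute constant, under its sample size condition. This matches (d) when $N\ge K+\log n$.

\subsection{Application: A Surrogate Bound for InfoNCE}
\label{sec:nce}

With temperature $\tau>0$ and $M\ge1$ independent negatives $x_l^-\sim P_\X$, the InfoNCE loss is
\[
\LN(f)=\E\log\Big(1+\sum_{l=1}^Me^{f(x)^\top(f(x_l^-)-f(x^+))/\tau}\Big).
\]
In this subsection $\Err$ and $m_r$ refer to the linear kernel, so $\Err$ is the usual linear probe error. For independent labels $Y,Y_1,\dots,Y_M\sim p$, put
\[
\mathcal E(z)=\E\log\Big(1+\sum_{l=1}^Me^{(z_Y^\top z_{Y_l}-1)/\tau}\Big),\qquad m^*_{\textup{NCE}}=\max\{m_0(z):z\text{ minimizes }\mathcal E\}.
\]

\begin{theorem}
\label{thm:nce}
Suppose that $w(x,x')\ge\kappa_iw(x)w(x')$ on $\mathbb C_i\times\mathbb C_i$ for each $i$, and that
\[
\delta_{\textup{NCE}}:=\min_i\kappa_i\big(p_i+(1-p_i)e^{-2/\tau}\big)-1>0 .
\]
Then there is a finite $C_{\textup{NCE}}$, depending only on $p,d,\tau,M$ and $\delta_{\textup{NCE}}$, such that every encoder satisfies
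\[
\Err(f)\le m^*_{\textup{NCE}}+C_{\textup{NCE}}\Big(\LN(f)-\inf_g\LN(g)+\frac{2\alpha}{\tau}\Big).
\]
If $p$ is uniform and $d\ge K-1$, then $m^*_{\textup{NCE}}=0$.
\end{theorem}

The proof is in Appendix~\ref{app:nce}. The hypothesis follows from Assumption~\ref{as:cluster} when $\kappa\ge e^{2/\tau}$. It holds for every $\tau$ when the two views are independent draws from a common class, since then $\kappa_i=1/p_i$.

\subsubsection{Comparison to Related Work}

\citet{waida2023} reach InfoNCE through the linear kernel. By Example~\ref{ex:linear} and the converse in Theorem~\ref{thm:main}, the linear kernel loss alone cannot give a vanishing bound, so we argue directly. The InfoNCE error bound of \citet{wang2026} contains the internal discrepancy of the learned encoder, and subtracts a baseline that bounded features do not attain. Theorem~\ref{thm:nce} has neither feature. It also extends the classification guarantee that follows from \citet{awasthi2022} to approximate minimizers and to conditionally dependent views.

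\section{Conclusion and Discussion}

For $\delta>0$, the worst-case error of KCL is governed by a problem about $K$ weighted points on the sphere. Collisions among its solutions give the exact floor, and the error above the floor is at most linear in the loss.

Some questions remain open. Outside Proposition~\ref{prop:explicit}, and for InfoNCE, our constants come from compactness and are not explicit. The lower bounds on the constant and on the rate are proved only for the quadratic kernel. For $\delta<0$ there is a gap between the orders $\sqrt{|\delta|}$ in Theorem~\ref{thm:sqrt} and $|\delta|$ in Theorem~\ref{thm:lower}(c). Finally, we have not tested whether practical augmentations satisfy $\delta>0$, even in the Poincar\'e form.

\appendix

\section{Proofs in Section~\ref{sec:codes}}
\label{app:codes}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Suppose that $(1/l,1/l,1/l)$ is not admissible for any $l\in\mathbb N$. Then there are $q^l\to p$ and codes $z^l$ with
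\[
0\le G_{q^l}(z^l)<\big(m_{1/l}(z^l)-m^*\big)/l\le1/l .
\]
In particular $m_{1/l}(z^l)>m^*$. Pass to a subsequence with $z^l\to z$. The gap is jointly continuous in $(q,z)$, so $G_p(z)=0$ and hence $m_0(z)\le m^*$. A set $I$ attaining $m_0(z)$ is $(1/l)$-separated for $z^l$ when $l$ is large. Then $m_{1/l}(z^l)\le m^*$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
For the stated triples we prove $G_q(z)\ge\Gamma m_r(z)$. Since $m_0\le m_r$, this gives both $m^*=0$ and \eqref{eq:adm}.

Let $I$ be an $r$-separated set that is maximal under inclusion, and let $J=[K]\setminus I$. Then $m_r(z)\le\sum_{j\in J}p_j$, and every $j\in J$ has a partner $i\in I$ with $D(z_i,z_j)\le r$. We may assume $J\ne\emptyset$.

\emph{Cases (a) and (b).} Write $S_q(z)=b(1-\|q\|_2^2)-E(z)$, where
\[
E(z)=\sum_{i\ne j}q_iq_j\big(b-D(z_i,z_j)\big).
\]
All terms of $E$ are nonnegative. Let $E_I$ be the part with $i,j\in I$, and let $q(J)=\sum_{j\in J}q_j$. Counting the partner pairs gives
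\[
E(z)\ge E_I+2q(J)\cdot\tfrac34\pmin\cdot\tfrac b2 .
\]
Now remove the points indexed by $J$ and put them back one at a time. At each step there is a position $v$ with
\[
\sum_{i\text{ already placed}}q_i\big(b-D(v,z_i')\big)\le b\,\pmin/4,
\]
where $z_i'$ denotes the current position of point $i$. In case (a), take $v$ orthogonal to the at most $K-1$ points already placed. In case (b), note that $b-D=k-\min k$ and average over uniform $v$. The resulting code has $E(z')\le E_I+2q(J)\,b\,\pmin/4$. Therefore
\[
G_q(z)\ge E(z)-E(z')\ge\tfrac14b\,\pmin\,q(J)\ge\tfrac3{16}b\,\pmin\,m_r(z).
\]

For the Gaussian kernel, $\overline k\le1$ gives $\overline k-\min k\le b\overline k$. The cap $\{v':v^\top v'\ge1/2\}$ has measure at most $e^{-d/8}$ \citep[Lemma~2.2]{ball1997}. Hence $\overline k\le e^{-1/\sigma^2}+e^{-d/8}$, which is at most $\pmin/4$ under the stated condition. For fixed $d\ge2$, dominated convergence gives $\overline k\to0$ as $\sigma\to0$.

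\emph{Case (c).} Let $t_0=-1/(K-1)$ and
\[
B(t)=\psi(t)-\psi(t_0)-\psi'(t_0)(t-t_0)\ge\tfrac c2(t-t_0)^2 .
\]
Since $\psi(1)-\psi(t)=\psi'(t_0)(1-t)+B(1)-B(t)$, we have
\begin{align}
\label{eq:simplex}
S_q(z)=\psi'(t_0)\Big(1-\Big\|\sum_iq_iz_i\Big\|_2^2\Big)+B(1)\big(1-\|q\|_2^2\big)-\sum_{i\ne j}q_iq_jB(z_i^\top z_j).
\end{align}
For a regular simplex the last sum vanishes, and
\[
\Big\|\sum_iq_iz_i\Big\|_2^2=\frac K{K-1}\|q-p\|_2^2\le\frac{2\zeta^2}K .
\]
For the given code, each partner pair has $z_i^\top z_j\ge1/2$, so $B(z_i^\top z_j)\ge c/8$. Also $\rho\ge\psi'(1)\ge2c$, so $\zeta\le1/4$. Comparing the given code with the simplex yields
\[
G_q(z)\ge2|J|\Big(\frac3{4K}\Big)^2\frac c8-\frac{2\rho\zeta^2}K\ge\frac{c|J|}{8K^2}-\frac c{16K^2}\ge\frac c{16K}\,m_r(z).\qedhere
\]
\end{proof}

\section{Proofs in Sections~\ref{sec:round} and~\ref{sec:main}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
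For independent $x,x'$ from class $i$, we have $\E D(f(x),f(x'))=V_i$. Restrict the integral defining $A$ to the disjoint sets $\mathbb C_i\times\mathbb C_i$, on which $w(x,x')\ge\kappa w(x)w(x')$. This gives $A\ge\kappa Q$.

Splitting according to the two labels gives $\E_{x,x^-}D(f(x),f(x^-))=Q+\E S_p(Z)$. Hence
\[
\LK(f)=(\lambda-1)\psi(1)+A-\lambda Q-\lambda\,\E S_p(Z),
\]
which is \eqref{eq:round}. For $f=f_z$ with $G_p(z)=0$, we have $Q=0$ and $A\le b\alpha$. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proto}]
Let $I$ attain $m_r(z)$. It is nonempty, because singletons are separated. Put $(W_i,\beta_i)=(h(z_i),0)$ for $i\in I$, and $(W_i,\beta_i)=(0,-\psi(1)-1)$ otherwise. This classifier outputs an index $j\in I$ that minimizes $D(f(x),z_j)$.

Suppose that $y(x)=i\in I$ and that the output is $j\ne i$. Then
\[
\sqrt r<\sqrt{D(z_i,z_j)}\le\sqrt{D(f(x),z_i)}+\sqrt{D(f(x),z_j)}\le2\sqrt{D(f(x),z_i)}.
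\]
So an error requires $y(x)\notin I$ or $D(f(x),z_{y(x)})>r/4$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:proto} with $z=Z$ and take expectations. By \eqref{eq:adm} and \eqref{eq:round},
\[
\Err(f)\le m^*+\frac{\E G_p(Z)}\Gamma+\frac4r\sum_ip_iV_i\le m^*+C\big(\lambda\,\E G_p(Z)+\delta Q\big)\le m^*+C\big(\LK(f)-L^\circ\big).
\]
The second inequality in \eqref{eq:main} follows from $L^*\le L^\circ+b\alpha$.

For the converse, let $\X=[K]$ and $y(i)=i$, and let both views equal $i$ with probability $p_i$. The density ratio on class $i$ is $1/p_i\ge\kappa$, and $\alpha=0$. Choose $z$ with $G_p(z)=0$ and $m_0(z)=m^*$. Then $\LK(f_z)=L^\circ$. For any classifier, the correctly labeled classes have distinct features $h(z_i)$, so they form a $0$-separated set. Thus $\Err(f_z)\ge m^*$, and \eqref{eq:main} gives equality.
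\end{proof}

\section{Proofs in Section~\ref{sec:fast}}
\label{app:fast}

\subsection{Useful Concentration Results}

\begin{enumerate}
\item[(F1)] Let $\wh\theta$ be the average of $n$ i.i.d.\ variables in $[0,B]$ with mean $\theta$. Then $|\wh\theta^{1/2}-\theta^{1/2}|\le\sqrt{BH/n}$ with probability at least $1-2e^{-H}$.
\item[(F2)] Let $g_1,\dots,g_n$ be fixed vectors in a Hilbert space, and let $\sigma_l$ be independent uniform signs. Then $\|\sum_l\sigma_lg_l\|^2\le2H\sum_l\|g_l\|^2$ with probability at least $1-2e^{-H}$.
\end{enumerate}
Fact (F1) is the relative entropy bound of \citet[Theorem~1]{hoeffding1963}, combined with $\textup{kl}(s\|t)\ge(\sqrt s-\sqrt t)^2$. Fact (F2) is a case of \citet[Theorem~3.5]{pinelis1994}.

\subsection{Proof of Theorem~\ref{thm:fast}}

Let $\wh P$ be the empirical law of the $2n$ views. For a bounded measurable $\phi:\X\to\mathcal H_k$, let $\mu_i=\E[\phi|\mathbb C_i]$ be its population class means, and define
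\begin{gather*}
A=\tfrac12\E_{x,x^+}\|\phi(x)-\phi(x^+)\|^2,\qquad \wh A=\frac1{2n}\sum_l\|\phi(X_l)-\phi(X_l')\|^2,\\
Q=\E_{P_\X}\big[p_{y}\|\phi-\mu_{y}\|^2\big],\qquad \wh Q=\E_{\wh P}\big[p_{y}\|\phi-\mu_{y}\|^2\big],\qquad
\wh T=\Big\|\frac1{2n}\sum_l\big(\phi(X_l)-\phi(X_l')\big)\Big\|^2 .
\end{gather*}
Each is the square of a seminorm in $\phi$. For $\phi=h\circ f$, the values $A$ and $Q$ are those of Section~\ref{sec:round}.

Put $\eta=\delta/(8\kappa)<1/8$. Since $\lambda<\kappa\le1/\pmin$ and $H\ge1$, the condition on $n$ implies
\begin{align}
\label{eq:n}
\max\{1,\lambda\}\,H/n\le\eta^2/9,\qquad \lambda_n\le(1+\eta)\lambda .
\end{align}

\paragraph{Step 1: the good event.}
Fix a $u$-net of size $N(u)$. With probability at least $1-(6N(u)+2K)e^{-H}=1-\varepsilon$, we have $|\wh p_i^{1/2}-p_i^{1/2}|\le\sqrt{H/n}$ for all $i$, and every member of the net satisfies
\[
\sqrt A\le\sqrt{\wh A}+\sqrt{bH/n},\qquad \sqrt{\kappa\wh Q}\le\sqrt{\kappa Q}+\sqrt{2bH/n},\qquad \wh T\le H\wh A/n .
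\]
All but the last of these follow from (F1), with one summand per pair. For $\wh Q$ we use $\kappa p_y\|\phi-\mu_y\|^2\le2b$. The last follows from (F2), applied conditionally, because the vectors $\phi(X_l)-\phi(X_l')$ are independent and symmetric.

We work on this event from now on. The condition on $n$ gives
\[
|\wh p_i/p_i-1|\le3\sqrt{H/(n\pmin)}\le\min\{\eta,\zeta\}.
\]
In particular, every class occurs in the sample and \eqref{eq:adm} applies with $q=\wh p$.

\paragraph{Step 2: from the net to $\F$.}
Let $f\in\F$, let $g$ be a member of the net within distance $u$, and put $s=\sqrt\rho\,u$. The function $h\circ f-h\circ g$ has norm at most $s$ everywhere. For this difference, therefore,
\[
A\le2s^2,\qquad \wh A\le2s^2,\qquad \kappa Q\le s^2,\qquad \kappa\wh Q\le4s^2,\qquad \wh T\le s^2 .
\]
By the triangle inequality, $\phi=h\circ f$ satisfies
\begin{gather*}
\sqrt A\le\sqrt{\wh A}+\sqrt{bH/n}+2\sqrt2\,s,\qquad \sqrt{\kappa\wh Q}\le\sqrt{\kappa Q}+\sqrt{2bH/n}+3s,\\
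\sqrt{\wh T}\le\sqrt{H/n}\,\big(\sqrt{\wh A}+\sqrt2\,s\big)+s .
\end{gather*}
Let $\overline Q=\max\{Q,\wh Q\}$. Combine the first two bounds with $\kappa Q\le A$. Since $(1+\sqrt2)^2+(3+2\sqrt2)^2<40$, the Cauchy--Schwarz inequality gives $(\kappa\overline Q)^{1/2}\le\wh A^{1/2}+(40\xi)^{1/2}$. Squaring gives $\kappa\overline Q\le\wh A/(1-\eta)+40\xi/\eta$, and so
\begin{align}
\label{eq:A}
\wh A\ge(1-\eta)\kappa\overline Q-40\xi/\eta .
\end{align}
The third bound and \eqref{eq:n} give
\begin{align}
\label{eq:T}
\lambda_n\wh T\le\frac{2\lambda_nH}n\wh A+2\lambda_n\big(1+\sqrt{2H/n}\big)^2s^2\le\eta\wh A+3\xi .
\end{align}

\paragraph{Step 3: a random code from the sample.}
Draw $x_i\sim\wh P(\cdot|\mathbb C_i)$ independently and put $\wh Z_i=f(x_i)$. Write $\E'$ for expectation over these draws. Let $\wh V_i$ be the variance of $h(\wh Z_i)$, and let $\widetilde V_i=\E'\|h(\wh Z_i)-\mu_i\|^2\ge\wh V_i$. Then
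\begin{align}
\label{eq:V}
\wh Q=\sum_ip_i\wh p_i\widetilde V_i,\qquad \sum_i\wh p_i^{\,2}\wh V_i\le(1+\eta)\wh Q .
\end{align}
Let $\nu$ and $\nu'$ be the averages of the $\phi(X_l)$ and of the $\phi(X_l')$. Then $\langle\nu,\nu'\rangle=\|\E_{\wh P}\phi\|^2-\wh T$. Splitting $\wh P\otimes\wh P$ according to the two labels, we get
\[
\frac1{n^2}\sum_{l,l'}D(f(X_l),f(X_{l'}'))=\psi(1)-\|\E_{\wh P}\phi\|^2+\wh T=\sum_i\wh p_i^{\,2}\wh V_i+\E'S_{\wh p}(\wh Z)+\wh T .
\]
The terms with $l=l'$ add up to $n\wh A$. Removing them gives the identity
\begin{align}
\label{eq:emp}
\hLK(f)-\wh L^\circ=\Big(1+\frac\lambda{n-1}\Big)\wh A-\lambda_n\wh T-\lambda_n\sum_i\wh p_i^{\,2}\wh V_i+\lambda_n\E'G_{\wh p}(\wh Z).
\end{align}
It holds for every encoder and every sample, with absent classes ignored.

Insert \eqref{eq:T}, \eqref{eq:V} and then \eqref{eq:A} into \eqref{eq:emp}, and use $\lambda=(1-8\eta)\kappa$. This yields
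\[
\hLK(f)-\wh L^\circ\ge\big[(1-\eta)^2-(1+\eta)^2(1-8\eta)\big]\kappa\overline Q-\Big(\frac{40}\eta+3\Big)\xi+\lambda\,\E'G_{\wh p}(\wh Z).
\]
The bracket equals $8\eta(1+\eta)^2-4\eta$, which is at least $4\eta$. Hence
\begin{align}
\label{eq:key}
\frac\delta2\overline Q+\lambda\,\E'G_{\wh p}(\wh Z)\le\hLK(f)-\wh L^\circ+323\frac\kappa\delta\xi .
\end{align}

\paragraph{Step 4: classification.}
The vector $\phi(x)-\mu_i$ is centered on $\mathbb C_i$. Therefore
\[
\E'\,\E_x\big[D(f(x),\wh Z_i)\,\big|\,\mathbb C_i\big]=\tfrac12(V_i+\widetilde V_i).
\]
Since $\wh p_i\ge\frac78\pmin$, the first part of \eqref{eq:V} gives $\sum_ip_i(V_i+\widetilde V_i)\le\frac{15}7\overline Q/\pmin$. By Lemma~\ref{lem:proto} and \eqref{eq:adm},
\[
\Err(f)\le m^*+\frac{\E'G_{\wh p}(\wh Z)}\Gamma+\frac{30\,\overline Q}{7r\pmin}\le m^*+3C\Big(\lambda\,\E'G_{\wh p}(\wh Z)+\frac\delta2\overline Q\Big).
\]
Together with \eqref{eq:key}, this proves the theorem.\qed

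\subsection{Proof of Corollary~\ref{cor:erm}}

Let $\Delta=\hLK(\wh f)-\wh L^\circ$. Since $0\le D\le b$, we always have $\Delta\ge-\lambda b$. The good event $\Omega$ fails with probability at most $1/n$, so $\E[\Delta;\Omega]\le\E\Delta+\lambda b/n$. Off $\Omega$ we use $\Err\le1$. It therefore suffices to show that $\E\Delta\le\textup{App}+2\lambda b/n$.

(i) The empirical loss is unbiased. Hence, for every $f\in\F$,
\[
\E\Delta\le\LK(f)-L^\circ+\lambda\big(\E S^*_{\wh p}-S_p^*\big)+\frac{\lambda b}{n-1}.
\]
In general $S^*_{\wh p}-S^*_p\le b\|\wh p-p\|_1$, and $\E\|\wh p-p\|_1\le\sum_i\sqrt{p_i/n}\le\sqrt{K/n}$. In case (a), $S_q^*=1-\|q\|_2^2$ is concave in $q$, so $\E S^*_{\wh p}\le S_p^*$. In case (c), \eqref{eq:simplex} gives $S_q^*\le\psi'(t_0)+B(1)(1-1/K)=S_p^*$ for all $q$.

(ii) Let $z$ maximize $S_{\wh p}$, and let $\wh\alpha$ be the fraction of pairs whose labels differ. By \eqref{eq:emp} and $\lambda\le n-1$, we have $\hLK(f_z)-\wh L^\circ\le2b\wh\alpha$. Take $f\in\F$ within $\gamma$ of $f_z$. Replacing $f_z$ by $f$ changes the kernel value at $(x,x')$ by at most $\rho(\gamma(x)+\gamma(x'))$. Thus $\Delta\le2b\wh\alpha+2\rho(1+\lambda)\E_{\wh P}\gamma$, and the right-hand side has expectation $\textup{App}$.\qed

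\section{Proofs in Section~\ref{sec:lower}}
\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:sqrt}}

Let $U_j(v)\ge0$ be the expectation of $G_p(Z)$ after $Z_j$ is replaced by $v$. Then $\E U_j(Z_j)=\E G_p(Z)$. Moreover,
\[
U_j(v)=c_j+2p_j\sum_{i\ne j}p_i\langle\mu_i,h(v)\rangle
\]
for constants $c_j$. So $x\mapsto\arg\min_jU_j(f(x))$ is a linear classifier in $\mathcal H_k$.

Let $\pi_i(v)=\Pr(D(Z_i,v)\le r)$. If $v$ lies in a cell of the partition defining $N_r$, then $\pi_i(v)$ is at least the probability that $Z_i$ lies in that cell. Hence $\E[1/\pi_i(Z_i)]\le N_r$.

A code with $D(z_i,z_j)\le r$ for some $i\ne j$ has $m_r\ge\pmin$. By \eqref{eq:adm}, it follows that $U_j(v)\ge\Gamma\pmin\pi_i(v)$ for all $j\ne i$. If $x\in\mathbb C_i$ is assigned to $j\ne i$, then $v=f(x)$ satisfies $U_i(v)\ge U_j(v)\ge\Gamma\pmin\pi_i(v)$. By the Cauchy--Schwarz inequality, the conditional error on class $i$ is therefore at most
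\[
\E\sqrt{\frac{U_i(Z_i)}{\Gamma\pmin\,\pi_i(Z_i)}}\le\sqrt{\frac{N_r\,\E G_p(Z)}{\Gamma\pmin}} .
\]
Finally, \eqref{eq:round} and $Q\le b\|p\|_2^2$ give $\lambda\,\E G_p(Z)\le\LK(f)-L^\circ+|\delta|b\|p\|_2^2$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Here $G_p(z)=K^{-2}\sum_{i\ne j}(z_i^\top z_j)^2$, and we take $\mathbb M_i=\mathbb C_i$.

Parts (a)--(c) use one model. Let $\X=[K]\times\{0,1\}$ and $y(i,\cdot)=i$. Give $(i,0)$ mass $(1-\eta)/K$ and $(i,1)$ mass $\eta/K$, where $0<\eta<1$. To draw a pair, first choose a uniform class. With probability $\kappa/K$, draw two independent views from that class. Otherwise draw one view and repeat it.

The density ratio equals $\kappa$ between the two points of a class, and is at least $\kappa$ on the diagonal. So Assumption~\ref{as:cluster} holds, $\alpha=0$, and $A=\kappa Q$ for every encoder. Define $f_\eta(i,0)=\mathbf e_i$ and $f_\eta(i,1)=\mathbf e_{K+1}$. By \eqref{eq:round},
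\begin{align}
\label{eq:feta}
\LK(f_\eta)-L^\circ=\frac{2\delta\eta(1-\eta)}K+\lambda\eta^2\Big(1-\frac1K\Big),\qquad \Err(f_\eta)\ge\eta\Big(1-\frac1K\Big).
\end{align}

\paragraph{(a)} Letting $\eta\to0$ in \eqref{eq:feta} gives $C'\ge(K-1)/(2\delta)\ge K/(4\delta)$. The code $z=(\mathbf e_1,\mathbf e_1,\mathbf e_3,\dots,\mathbf e_K)$ has $\LK(f_z)-L^\circ=2\lambda/K^2$ and $\Err(f_z)\ge1/K$. So also $C'\ge K/(2\lambda)$.

\paragraph{(b)} Put $\delta=0$ in \eqref{eq:feta} and take $\eta$ small.

\paragraph{(c)} Since $\kappa\ge0$, we have $|\delta|\le\lambda$. Take $\eta=|\delta|/(8\lambda)\le1/8$. For an encoder $f$, write $v_i=f(i,0)$ and $v_i'=f(i,1)$, and let
\[
T=k(v_1,v_2)+\sum_{i,j\in\{1,2\}}k(v_i,v_j').
\]
We claim that $D(v_1',v_2')\le4T$. This is clear if $T>1/4$. Otherwise $|v_1^\top v_2|\le1/2$, so the Gram matrix of $v_1,v_2$ has eigenvalues at least $1/2$. Let $v_0$ be a unit normal to their span in $\mathbb R^3$. Then $D(v_j',v_0)$ is the squared norm of the projection of $v_j'$ onto the span, so it is at most $2k(v_1,v_j')+2k(v_2,v_j')$. The claim follows from $D(v_1',v_2')\le2D(v_1',v_0)+2D(v_2',v_0)$.

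Expand $2(\delta Q+\lambda\E G_p(Z))$ in kernel values. Each of the five terms of $T$ has coefficient at least $|\delta|\eta(1-\eta)$, and $k(v_1',v_2')$ has coefficient $\lambda\eta^2$. Hence
\[
2\big(\LK(f)-\LK(f_\eta)\big)\ge|\delta|\eta(1-\eta)T-\lambda\eta^2D(v_1',v_2')\ge\tfrac38|\delta|\eta T .
\]
Every minimizer thus has $T=0$, and so $h(v_1')=h(v_2')$. Its error is at least $\eta/2=|\delta|/(16\lambda)$.

\paragraph{(d)} We use Assouad's hypercube argument, and identify $[K]$ with $\mathbb Z_K$. Let $\X=\{0,\dots,N\}\times\mathbb Z_K$. Under $P_\X$ the two coordinates are independent and the second is uniform. The first, called the group, takes each value $l\ge1$ with probability $\eta=1/(4n)$.

For $s\in\{0,1\}^N$, with $s_0=0$, let $y_s(l,j)=j+s_l$ and $f_s=\mathbf e_{y_s}$. Put $\F=\{f_s\}$. Under the distribution indexed by $s$, the two views are independent draws from a uniformly chosen class of $y_s$. The density ratio within classes is $K\ge\kappa$, and $\LK(f_s)=L^\circ$.

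Let $\theta=\eta\,|\{l:s_l\ne s_l'\}|\le1/2$. Given $f_{s'}(x)=\mathbf e_i$, the label $y_s(x)$ equals $i$ with probability $1-\theta$. So $\Err(f_{s'})\ge\min\{\theta,1-\theta\}=\theta$ under $s$.

Now draw $s$ uniformly. For each $l\ge1$, with probability at least $1-2n\eta=1/2$, no view lies in group $l$. On that event the likelihood does not depend on $s_l$, so any rule gets $s_l$ wrong with probability $1/2$. The average of $\E\,\Err(\wh f)$ over $s$ is therefore at least $N\eta/4=N/(16n)$.

\paragraph{(e)} Let $\X=\{1,2\}\times\{0,1\}$ and $y(i,\cdot)=i$. The raw datum $i$ is uniform on $\{1,2\}$. A view is $(i,0)$ with probability $1-\eta$, and each of $(1,1)$ and $(2,1)$ with probability $\eta/2$. Then $\alpha=\eta-\eta^2/2$, which takes every value in $(0,1/2)$.

The density ratio is $1$ on every pair containing a point $(j,1)$, and it is $2$ at $((i,0),(i,0))$. So Assumption~\ref{as:cluster} holds with $\kappa=1$. Fix $f(1,0)$ and $f(2,0)$. As a function of $v_j'=f(j,1)$, the loss has the form
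\[
F(v_1')+F(v_2')+\tfrac14\eta^2D(v_1',v_2')
\]
for a single continuous function $F$. Every minimizer therefore has $D(v_1',v_2')=0$, and its error is at least $\eta/2\ge\alpha/2$.\qed

\section{Proof in Section~\ref{sec:nce}}
\label{app:nce}

\begin{proof}[Proof of Theorem~\ref{thm:nce}]
Define $Z$, $V_i$ and $Q$ with the linear kernel. As before, $\kappa_ip_i\le1$. The main step is the following analogue of Lemma~\ref{lem:round}:
\begin{align}
\label{eq:nce}
\LN(f)\ge\E\,\mathcal E(Z)+\frac{\delta_{\textup{NCE}}}{2\tau}\,Q .
\end{align}

Write $i=y(x)$, $Y_l=y(x_l^-)$, $t_+=f(x)^\top f(x^+)$ and $t_l=f(x)^\top f(x_l^-)$. Let $B_j=|\{l:Y_l=j\}|$, and put
\[
\Sigma=1+B_i+\sum_{l:Y_l\ne i}e^{(t_l-1)/\tau},\qquad \Sigma_0=1+B_i+(M-B_i)e^{-2/\tau}\le\Sigma .
\]
The integrand of $\LN$ is jointly convex in $t_+$ and in the $t_l$ with $Y_l=i$. Its tangent plane at the point where all of these equal $1$ bounds it below by
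\begin{align}
\label{eq:tangent}
\log\Sigma+\frac1\tau\Big[\Big(1-\frac1\Sigma\Big)(1-t_+)-\frac1\Sigma\sum_{l:Y_l=i}(1-t_l)\Big].
\end{align}

\emph{The bracket.} It is nondecreasing in $\Sigma$, so we may replace $\Sigma$ by $\Sigma_0$ in it. Condition on $y(x)=i$ and on $Y_1,\dots,Y_M$. Then $1-t_+$ has mean at least $\kappa_ip_iV_i$, and $1-t_l$ has mean $V_i$ when $Y_l=i$. So, given $y(x)=i$, the bracket has mean at least
\[
V_i\,\E\Big[\frac{\kappa_ip_i(\Sigma_0-1)-B_i}{\Sigma_0}\Big].
\]
Both the numerator and $1/\Sigma_0$ are decreasing functions of $B_i$, so their covariance is nonnegative. The numerator has mean at least $Mp_i\delta_{\textup{NCE}}$, and $1/\Sigma_0\ge1/(M+1)$. The display is therefore at least $p_iV_i\delta_{\textup{NCE}}/2$. Averaging over $i$ gives the second term of \eqref{eq:nce}.

\emph{The logarithm.} For each $j\ne i$ with $B_j\ge1$, pick an index $l_j$ uniformly among those with $Y_l=j$. Put
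\[
\Sigma'=1+B_i+\sum_{j\ne i,\ B_j\ge1}B_j\,e^{(t_{l_j}-1)/\tau}.
\]
The mean of $\Sigma'$ over these picks is $\Sigma$, so $\E\log\Sigma\ge\E\log\Sigma'$ by Jensen's inequality. Given the labels, $f(x)$ and the $f(x^-_{l_j})$ are distributed as the corresponding coordinates of $Z$. Hence $\E\log\Sigma'=\E\,\mathcal E(Z)$, and \eqref{eq:nce} follows.

\emph{The error bound.} The proof of Proposition~\ref{prop:exist} uses only that the gap is continuous and nonnegative. It thus provides $r,\Gamma>0$ with $\mathcal E(z)-\min\mathcal E\ge\Gamma(m_r(z)-m^*_{\textup{NCE}})$ for all $z$. Lemma~\ref{lem:proto} and \eqref{eq:nce} now give
\[
\Err(f)\le m^*_{\textup{NCE}}+\max\Big\{\frac1\Gamma,\ \frac{8\tau}{r\,\delta_{\textup{NCE}}\,\pmin}\Big\}\big(\LN(f)-\min\mathcal E\big).
\]
The integrand of $\LN$ is $(1/\tau)$-Lipschitz in $t_+$, so $\LN(f_z)\le\mathcal E(z)+2\alpha/\tau$. Hence $\min\mathcal E\ge\inf_g\LN(g)-2\alpha/\tau$, which proves the stated bound.

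\emph{Uniform priors.} This part follows \citet{awasthi2022}. Regard $\mathcal E$ as a function of the inner products $(t_{ij})_{i<j}$. It is a sum of convex nondecreasing terms, and for each pair it contains a positive multiple of $\log(1+Me^{(t_{ij}-1)/\tau})$. So it is strictly convex and strictly increasing. For uniform $p$ it is invariant under permutations of the classes. Averaging over permutations replaces every $t_{ij}$ by their mean, and this mean is at least $-1/(K-1)$ because $\|\sum_iz_i\|_2^2\ge0$. Thus, when $d\ge K-1$, the only minimizers are regular simplices, and $m^*_{\textup{NCE}}=0$.
\end{proof}

\end{document}
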